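\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\norm#1{\|#1\|}
\def\bF#1{\|#1\|_F}
\def\BF#1{\|#1\|_F^2}
\def\RRN{{\rm RRN}}

\begin{document}

\title{A tight conditional lower bound on the cost of the relaxed greedy Kaczmarz methods with momentum for matrix equation $AXB=C$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxed greedy randomized Kaczmarz (ME-RGRK) method for a consistent matrix equation $AXB=C$, with $X\in\mathbb{R}^{n\times n}$ and $C\in\mathbb{R}^{m\times p}$, inspects all $mp$ residual entries at every iteration. So do its Polyak and Nesterov momentum variants. We show that, under the randomized strong exponential time hypothesis, this cost is essentially optimal in the worst case: no implementation performs $K$ iterations in time $(mp)^{O(1)}+Kn^{O(1)}(mp)^{1-\varepsilon}$. This holds for all fixed rational parameters with relaxation $0<\theta\le1$, momentum $0\le\beta<1$ and step-size $0<\alpha<2(1-\beta)$, however the pair is chosen from the greedy index set. In contrast, for $\theta=0$ an iteration can be done in $O(n^3+n^2\log(mp))$ flops after preprocessing. For ME-RGRK, the lower bound extends to every rule that secures a fixed fraction greater than $4/9$ of the largest loss. The proof constructs consistent equations on which the methods are forced to execute a prescribed program. It also shows that the number of ME-RGRK iterations needed to reach a fixed relative residual is PSPACE-hard to estimate, even up to a fixed power.
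\end{abstract}

\section{Introduction}\label{sec:intro}

We study the cost of greedy Kaczmarz iterations for a consistent linear matrix equation
\begin{equation}\label{eq:AXB}
AXB=C,
\end{equation}
where $A\in\mathbb{R}^{m\times n}$, $B\in\mathbb{R}^{n\times p}$ and $C\in\mathbb{R}^{m\times p}$ are given and $m,p\ge n$. The rows $a_i^T$ of $A$ and the columns $b_j$ of $B$ are assumed to be nonzero. A Kaczmarz step projects the iterate onto one of the $mp$ hyperplanes $a_i^TXb_j=C_{i,j}$.

For linear systems, Strohmer and Vershynin \cite{SV} chose the hyperplane at random, and Bai and Wu \cite{BW1,BW2} restricted the choice to hyperplanes that are far from the iterate. Wu, Liu and Zuo \cite{WLZ} carried this rule over to \eqref{eq:AXB} and obtained the ME-RGRK method. Wu, Zhou and Tian \cite{WZT} then added Polyak's and Nesterov's momentum, which gives the PmRGRK and NmRGRK methods. They note that momentum costs only $3n^2$ extra flops and that the selection of the index pair is expensive, and they argue that faster convergence usually compensates for it. Later work has sharpened the convergence analysis of the greedy rule with momentum \cite{SHZX} and has studied greedy block variants for \eqref{eq:AXB} \cite{WLQH}.

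The direct way to select a pair takes $O(mp)$ flops, and there are good reasons to hope for less. A projection changes the residual by a rank-one matrix, which is described by $m+p$ numbers. The relaxed rule does not ask for the largest entry, and \cite{WZT} allows any distribution on the greedy index set. Moreover, greedy selection for other problems has been sped up by heaps \cite{Nutini}, stored Gram matrices \cite{GMMN} and nearest neighbor search \cite{DRT}. It is therefore natural to ask how far the cost of an iteration can be reduced.

Existing lower bounds do not answer this question. Those for linear solvers, such as \cite{DEM}, count matrix-vector products. The closest results concern the search for a large inner product, which is hard under the strong exponential time hypothesis (SETH) \cite{Williams}, even approximately \cite{APRS,ARW}. There, an adversary supplies the queries. In a Kaczmarz method the queries are the method's own iterates. An implementation can steer them by its choices and can look ahead. Hardness of the first selection says nothing, since reading $C$ already takes time $mp$.

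In this work, we prove that under randomized SETH the amortized cost $(mp)^{1-o(1)}$ is unavoidable in the worst case, even with arbitrary polynomial preprocessing (Theorem \ref{thm:main}). The result covers the three methods, every rational relaxation parameter $\theta\in(0,1]$, and all rational $\beta\ge0$ and $0<\alpha<2(1-\beta)$. This range contains every parameter choice tested in \cite{WZT}. The value $\theta=0$ admits a much cheaper implementation (Proposition \ref{prop:zero}). For ME-RGRK, we show that securing a fixed fraction greater than $4/9$ of the largest loss is just as hard (Theorem \ref{thm:weak}). We also show that, for a range of stopping tolerances, the iteration count is PSPACE-hard to estimate (Theorem \ref{thm:pspace}). We know of no earlier lower bound of these kinds for a Kaczmarz method.

Our main tool is a family of consistent equations on which every admissible sequence of choices executes a given program. The idea of programming a numerical method through its input has been used for the simplex method \cite{DS,FS} and for online gradient descent \cite{CRW}. Here the program must run on rank-one projections, withstand the freedom in the selection rule and the memory of the momentum, and lose only a logarithmic factor in time. The reduction from satisfiability uses three known devices: the splitting of variables in \cite{Williams}, an unbalanced split that absorbs preprocessing \cite{AVW}, and the Chebyshev embedding of \cite{Valiant,APRS}.

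Section \ref{sec:methods} recalls the methods and gives the upper bounds. Section \ref{sec:sim} constructs the equations that simulate programs. The lower bounds are proved in Section \ref{sec:lower}, and Section \ref{sec:concl} discusses their scope.

{\it Notation.} We write $[m]=\{1,\dots,m\}$. The Euclidean norm is $\norm{\cdot}$, and $\bF{\cdot}$ and $\langle\cdot,\cdot\rangle_F$ are the Frobenius norm and inner product. A position $v$ in a matrix is called a {\it cell}. The entry of $Z$ at $v$ is $Z(v)$, and $E_v$ is the matrix with a one at $v$ and zeros elsewhere. For matrices, $O(\cdot)$ refers to the Frobenius norm.

\section{The momentum variants of ME-RGRK and their cost}\label{sec:methods}

\subsection{The three methods}

The loss of the index pair $(i,j)$ and the mean loss are
\[
W_{i,j}(X)=\frac{|C_{i,j}-a_i^TXb_j|^2}{\norm{a_i}^2\norm{b_j}^2},
\qquad
\overline W(X)=\frac{\BF{C-AXB}}{\BF{A}\BF{B}}.
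\]
Thus $\overline W$ is the average of the $W_{i,j}$ with weights proportional to $\norm{a_i}^2\norm{b_j}^2$. Each $\sqrt{W_{i,j}}$ is $1$-Lipschitz in the Frobenius norm. Given $\theta\in[0,1]$, put
\[
T(X)=\theta\max_{i,j}W_{i,j}(X)+(1-\theta)\overline W(X).
\]
At step $k=0,1,\dots$, the methods of \cite{WZT} select $(i_k,j_k)$ from
\[
\Delta_k=\{(i,j): W_{i,j}(X^{(k)})\ge T(X^{(k)})\}
\]
according to an arbitrary distribution, and form
\[
G^{(k)}=\frac{C_{i_k,j_k}-a_{i_k}^TX^{(k)}b_{j_k}}{\norm{a_{i_k}}^2\norm{b_{j_k}}^2}\,a_{i_k}b_{j_k}^T.
\]
The PmRGRK update, with $X^{(-1)}=X^{(0)}$, is
\begin{equation}\label{eq:P}
X^{(k+1)}=X^{(k)}+\alpha G^{(k)}+\beta(X^{(k)}-X^{(k-1)}).
\end{equation}
The NmRGRK update, with $Y^{(0)}=X^{(0)}$, is
\begin{equation}\label{eq:N}
Y^{(k+1)}=X^{(k)}+\alpha G^{(k)},\qquad X^{(k+1)}=Y^{(k+1)}+\beta(Y^{(k+1)}-Y^{(k)}).
\end{equation}
ME-RGRK is the case $\alpha=1$, $\beta=0$. The residual is $R^{(k)}=C-AX^{(k)}B$, and the relative residual norm is $\RRN_k=\bF{R^{(k)}}/\bF{R^{(0)}}$.

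A lower bound should not depend on exact arithmetic, so we allow some slack.

\begin{definition}\label{def:run}
Let $0<\lambda\le1$. A sequence $(i_k,j_k)_{0\le k<K}$ is a {\it $\lambda$-run of length $K$} if there are iterates, starting from $X^{(0)}=0$, that satisfy each equation in \eqref{eq:P} (resp., \eqref{eq:N}) up to an error of Frobenius norm at most $K^{-3}$, and
\[
W_{i_k,j_k}(X^{(k)})\ge\lambda\,T(X^{(k)})\qquad(0\le k<K).
\]
\end{definition}

Every exact execution is a $\lambda$-run, whatever distribution on $\Delta_k$ it uses.

The next lemma treats both momentum terms at once. It is a form of the known interpretation of momentum as averaging; see, e.g., \cite{SGD}. For $0\le\beta<1$, put $\eta=\alpha/(1-\beta)$ and $\kappa_0=1$. For $l\ge1$, put $\kappa_l=\beta^l$ for PmRGRK and $\kappa_l=\beta^{l+1}$ for NmRGRK. The numbers $\pi_l=\kappa_l-\kappa_{l+1}$ are nonnegative, sum to one, and satisfy
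\begin{equation}\label{eq:pi}
\pi_0\ge1-\beta,\qquad \pi_l\le\beta(1-\beta)\quad(l\ge1).
\end{equation}

\begin{lemma}\label{lem:unroll}
The iterates of a $\lambda$-run of length $K$ satisfy
\[
X^{(k)}=X^{(0)}+\eta\sum_{l=1}^k(1-\kappa_l)G^{(k-l)}+O(K^{-2})\qquad(0\le k\le K),
\]
where the constant depends only on $\beta$.
\end{lemma}

\begin{proof}
Both methods have the form $X^{(k+1)}-X^{(k)}=\beta(X^{(k)}-X^{(k-1)})+F_k$, whose solution is
\[
X^{(k)}=X^{(0)}+\sum_{l=1}^k\frac{1-\beta^l}{1-\beta}F_{k-l}.
\]
For \eqref{eq:P}, $F_k=\alpha G^{(k)}+O(K^{-3})$. For \eqref{eq:N}, eliminating $Y^{(k)}$ gives $F_k=\alpha(1+\beta)G^{(k)}-\alpha\beta G^{(k-1)}+O(K^{-3})$ with $G^{(-1)}=0$. Substitution proves the claim.
\end{proof}

\subsection{Two implementations}

The matrix $AG^{(k)}B$ is a multiple of $(Aa_{i_k})(B^Tb_{j_k})^T$. Hence the residual can be updated and searched in $O(mp)$ flops per step. We call this the {\it direct implementation}. For $\theta=0$ one can do far better.

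\begin{proposition}\label{prop:zero}
Let $\theta=0$. After $O(mpn)$ flops of preprocessing, a pair in $\Delta_k$ and the next iterate can be computed in $O(n^3+n^2\log(mp))$ flops.
\end{proposition}

\begin{proof}
Write $X=X^{(k)}$ and $R=R^{(k)}$. For $I\subseteq[m]$ and $J\subseteq[p]$, consider the ratio $\BF{R_{I,J}}/(\BF{A_{I,:}}\BF{B_{:,J}})$. When $I$ or $J$ is halved, the old ratio is a weighted mean of the two new ones. Starting from $[m]\times[p]$, halve first $I$ and then $J$, always keeping a half with the larger ratio. This ends at a pair with $W_{i,j}(X)\ge\overline W(X)$.

The numerators are
\begin{align*}
\BF{R_{I,:}}&=\BF{C_{I,:}}-2\langle A_{I,:}^TC_{I,:}B^T,X\rangle_F+\langle A_{I,:}^TA_{I,:},XBB^TX^T\rangle_F,\\
\norm{R_{i,J}}^2&=\norm{C_{i,J}}^2-2z^TB_{:,J}C_{i,J}^T+z^TB_{:,J}B_{:,J}^Tz,\qquad z=X^Ta_i.
\end{align*}
The quantities that do not involve $X$ are summed in advance over two fixed binary trees, for all $I$, $i$ and $J$. This takes $O(mpn+(m+p)n^2)=O(mpn)$ flops. Once $XBB^TX^T$ has been formed in $O(n^3)$ flops, each ratio costs $O(n^2)$.
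\end{proof}

\begin{remark}
The convergence factors stated in \cite[Section 3]{WZT} do not depend on $\theta$. The only property of the selected pair that enters them is $W_{i_k,j_k}\ge\overline W$, which Proposition \ref{prop:zero} provides cheaply.
\end{remark}

\section{Simulation of programs}\label{sec:sim}

From now on we fix one of the two methods and rational parameters
\begin{equation}\label{eq:range}
0<\theta\le1,\qquad 0\le\beta<1,\qquad 0<\alpha<2(1-\beta),
\end{equation}
so that $0<\eta<2$. Let $\alpha_1=\eta\pi_0\in(0,2)$. It equals $\alpha$ for PmRGRK and $\alpha(1+\beta)$ for NmRGRK. We also fix a stopping tolerance
\begin{equation}\label{eq:tau}
|1-\alpha_1|<\tau<1.
\end{equation}
For ME-RGRK, every $\tau\in(0,1)$ is allowed. All constants in this section depend only on these choices.

\subsection{Programs and probes}

A {\it program} has finitely many bits, all initially zero, and finitely many instructions, one of which is executed first. An instruction $I$ names a bit and two successors $I_0,I_1$, each an instruction or the symbol ${\sf halt}$. It flips the bit and continues with $I_\xi$, where $\xi$ is the old value. The {\it size} $s$ is the number of bits plus the number of instructions.

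Flipping a bit twice reads it without changing it. Flipping it once or twice, according to its old value, assigns a constant. Hence programs can evaluate Boolean circuits with linear overhead and can run loops.

Each bit is placed in a cell of a matrix, with a row of its own. Several bits may share a column. These are the {\it data rows} and {\it data columns}. The current bit values, with zeros in the other cells, form the {\it data matrix} $D$.

A {\it row probe} is a nonzero integer vector $f$, indexed by the data rows, such that
\begin{equation}\label{eq:probe}
\norm{D^Tf}_\infty\le\norm{f}
\end{equation}
for every $D$ that the program reaches. A {\it column probe} is a nonzero integer vector $g$ indexed by the data columns. The probe pair $(f,g)$ is {\it silent} if $|f^TDg|\le\norm f\norm g$ for every reached $D$. It is {\it loud} if $|f^TDg|\ge\Lambda\norm f\norm g$ for some reached $D$, where $\Lambda$ is the constant defined next.

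\subsection{The matrix equation}\label{sec:construct}

{\it Constants.} Choose an integer $H\ge1$ so large that, with $\nu=4H^2+3$,
\begin{equation}\label{eq:H}
\varrho:=\max\Big\{1-\frac{\alpha(1-\beta)}{\nu},\ \eta-1,\ \frac{\eta H(2H+3)^2}{\nu^{3/2}}\Big\}<1,
\qquad
\frac{3\beta}{(1-\beta)\nu}\le\frac{2-\eta}{8\eta}.
\end{equation}
This is possible because the third term of the maximum tends to $\eta/2$. Put $r=\sqrt\nu/\eta$ and choose a rational $\mu\in(\varrho r,r)$. Since $\theta>0$,
\[
\lambda_0:=\max\Big\{\frac{\mu^2}{\theta r^2+(1-\theta)\mu^2},\ \frac{\varrho^2r^2}{\mu^2}\Big\}<1.
\]
Fix $\lambda\in(\lambda_0,1)$ and an integer $\Lambda\ge2$ with $\lambda\theta\Lambda^2>r^2$. Finally, choose an integer $J$ so large that $\chi=8/J$ satisfies
\begin{equation}\label{eq:chi}
\lambda(1-\chi)>\lambda_0,\qquad
\frac{(1-\alpha_1)^2\mu^2+9\chi r^2}{(1-\chi)\mu^2}<\tau^2<\frac{(1-\chi)\mu^2}{\mu^2+\chi r^2}.
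\end{equation}

The input of the construction is a program of size $s$ with its placement, lists $\mathcal F$ and $\mathcal G$ of row and column probes, and an integer $K\ge s$. Let $L\ge2$ be the least integer with $\max\{\beta,1/2\}^L\le K^{-3}$. Then $L=O(\log K)$ and $\kappa_{L+1}\le K^{-3}$.

\medskip
{\it Layout.} We enlarge the data matrix by new rows and columns, in which a token will record the position in the program. For each instruction $I$, create {\it token cells} $v_I,v_{I,0},v_{I,1}$ in three new rows and in the column of the bit of $I$. Define the successors of $v_I$ by $\sigma_\xi(v_I)=v_{I,\xi}$, and let $d(v_I)$ be the cell of that bit. Create two more token cells $v_{\sf start}$ and $v_{\sf halt}$, each in a new row and a new column.

Join $v_{I,\xi}$ to $v_{I_\xi}$ by a wire, and join $v_{\sf start}$ in the same way to the cell of the first instruction. A {\it wire} from $u$ to $u'$ consists of token cells $w_1,\dots,w_L$ in one new column. The cell $w_1$ lies in the row of $u$, the cell $w_L$ lies in the row of $u'$, and the others lie in new rows. Along $u,w_1,\dots,w_L,u'$, both successors $\sigma_0,\sigma_1$ of a cell are the next cell.

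Every token cell $v\ne v_{\sf halt}$ now lies on one line, a row or a column, with its successors. If $v$ is not of the form $v_I$, put a dummy bit in a new cell $d(v)$ on that line. In all cases put a {\it heavy cell} $h(v)$ on that line. Each of these added cells gets a new row if the line is a column, and a new column otherwise. A data row then contains one used cell, and every row contains at most one used cell in the data columns.

\medskip
{\it Moves.} A state is a matrix with a one in the cell of the token, the bit values in the bit cells, $\pm H$ in the heavy cells, and zeros elsewhere. In the state $Z_0$ the token is at $v_{\sf start}$, all bits are zero, and all heavy cells contain $H$.

A {\it move} is a triple $e=(v,\xi,\zeta)$, where $v\ne v_{\sf halt}$ is a token cell, $\xi\in\{0,1\}$ and $\zeta=\pm1$. It is {\it enabled} if the token is at $v$, the cell $d(v)$ contains $\xi$, and $h(v)$ contains $\zeta H$. It adds to the state the matrix
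\[
U_e=-E_v+E_{\sigma_\xi(v)}+(1-2\xi)E_{d(v)}-2\zeta HE_{h(v)},\qquad \BF{U_e}=\nu.
\]
The four cells lie on one line. Hence $U_e=a_eb_e^T$, where one factor is a coordinate vector and the nonzero entries of the other have moduli $1,1,1,2H$.

Until the token reaches $v_{\sf halt}$, exactly one move $e_k$ is enabled in $Z_k$, and we put $Z_{k+1}=Z_k+U_{e_k}$. This sequence executes the program. If the program halts after $t$ instructions, the token reaches $v_{\sf halt}$ at time
\[
k_*=(t+1)(L+2)-1.
\]
Otherwise we put $k_*=\infty$. A whole wire is traversed between consecutive instructions, so
\begin{equation}\label{eq:sep}
\begin{minipage}{0.82\textwidth}
two visits to one token cell, or two changes of one bit or heavy cell, are at least $L+2$ steps apart.
\end{minipage}
\end{equation}

\medskip
{\it Coefficient matrices.} For each move $e$ add a new row and a new column, with coordinate vectors $u_e$ and $u_e'$. Add one more of each, with coordinate vectors $u_*$ and $u_*'$. Pad to a square of order $n=O(sL)$, and extend all earlier vectors and matrices by zeros.

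The rows of $A$ are the vectors $\tilde a_e=a_e+2^{-L}u_e$, the probes in $\mathcal F$, and $J(n+|\mathcal F|)$ copies of $u_*$. The columns of $B$ are the vectors $\tilde b_e=b_e+2^{-L}u_e'$, the probes in $\mathcal G$, and $J(n+|\mathcal G|)$ copies of $u_*'$. We call the pairs $(u_*,u_*')$ {\it ballast pairs}. Their purpose is to hold the mean loss near $\mu^2$.

Put $\varpi_v=1$ for $v=v_{\sf start}$ and $\varpi_v=\pi_0$ otherwise. For $e=(v,\xi,\zeta)$ let
\[
\gamma_e=\nu/\eta-\varpi_v-\xi-2H^2,
\]
and define
\[
X^\star=\mu\,u_*u_*'^T+4^L\sum_e\gamma_e\,u_eu_e'^T,\qquad C=AX^\star B.
\]
The equation is consistent. The entry of $C$ is $\gamma_e$ at the pair $(e,e)$, is $\mu$ at the ballast pairs, and is zero elsewhere.

We make two normalizations. First, we scale the rows of $A$ and the columns of $B$ by powers of two so that their norms lie in $[1,2)$, and scale $C$ accordingly. This changes neither $W_{i,j}$ nor $G^{(k)}$, so we go on computing these with the unscaled vectors. There are at most $n$ moves, so after scaling the ballast pairs have total weight at least $(1-4/J)^2\ge1-\chi$ in $\overline W$. Second, we replace $X^\star$ by $X^\star-Z_0$. Starting the new equation from zero is the same as starting the old one from $X^{(0)}=Z_0$, and we use the latter description in the proofs.

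\subsection{Analysis of the iteration}

Put $Z_k=Z_0$ for $k<0$. In view of Lemma \ref{lem:unroll}, the intended iterates are
\begin{equation}\label{eq:Zbar}
\bar Z_k=\sum_{l\ge0}\pi_lZ_{k-l}=Z_0+\sum_{l=1}^k(1-\kappa_l)U_{e_{k-l}}.
\end{equation}

\begin{lemma}\label{lem:loss}
For $0\le k\le k_*$, up to an error $O(K^{-3})$, the value of $\sqrt{W_{i,j}(\bar Z_k)}$ is
\begin{itemize}
\item[(a)] equal to $r$ for the pair $(e_k,e_k)$, if $k<k_*$;
\item[(b)] equal to $\mu$ for the ballast pairs;
\item[(c)] at most $\varrho r$ for every other pair, except possibly for probe pairs that are not silent.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $\bar Z_k$ vanishes in the rows $u_e,u_*$ and the columns $u_e',u_*'$. This gives (b). It also shows that a pair with exactly one ballast factor has zero loss, and that the terms $2^{-L}u_e$ and $2^{-L}u_e'$ only enlarge the denominators, by a factor $1+O(4^{-L})$.

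For a move $e=(v,\xi,\zeta)$, the definitions give $\gamma_e-\langle U_e,\bar Z_k\rangle_F=\nu/\eta-\delta$, where
\[
\delta=\big(\varpi_v-\bar Z_k(v)\big)+\bar Z_k(\sigma_\xi(v))+\big|\bar Z_k(d(v))-\xi\big|+2H\big|\bar Z_k(h(v))-\zeta H\big|.
\]
The last three terms are nonnegative, and $\delta\le\nu$. The value to be estimated is $r|1-\eta\delta/\nu|$.

Suppose that $e=e_k$. By \eqref{eq:sep}, in $Z_{k-L},\dots,Z_k$ the cell $\sigma_\xi(v)$ is empty and the cells $d(v),h(v)$ contain $\xi,\zeta H$. If $v\ne v_{\sf start}$, then $v$ is empty in $Z_{k-L},\dots,Z_{k-1}$. If $v=v_{\sf start}$, then $k=0$ and $\bar Z_0(v)=1$. Hence $|\delta|\le\nu\kappa_{L+1}$, which proves (a).

Suppose that $e$ is not enabled in $Z_k$. If the token is at $v$, then the first term of $\delta$ is at least $-\kappa_{L+1}$, and one of the last two is at least $\pi_0$. If the token is elsewhere and $v\ne v_{\sf start}$, then $\bar Z_k(v)\le\beta(1-\beta)+\kappa_{L+1}$ by \eqref{eq:pi} and \eqref{eq:sep}. If the token is elsewhere and $v=v_{\sf start}$, then $\bar Z_k(v)\le1-\pi_0$. In each case $(1-\beta)^2-\kappa_{L+1}\le\delta\le\nu$. Since $\eta(1-\beta)^2=\alpha(1-\beta)$, the first two terms in the definition of $\varrho$ give (c) for $(e,e)$.

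The remaining pairs have a zero entry in $C$. Let $\omega=(2H+3)/\sqrt\nu\ge1$. Then $\norm{a_e}_1\le\omega\norm{a_e}$, $\norm{b_e}_1\le\omega\norm{b_e}$, and $H\omega^2\le\varrho r$ by \eqref{eq:H}. The entries of $\bar Z_k$ have modulus at most $H$, so a pair $(e,e')$ with $e\ne e'$ has value at most $H\omega^2$. A pair $(e,g)$ has value at most $H\omega$, because each row has at most one used cell in the data columns. The data rows of $\bar Z_k$ contain only a convex combination of reached data matrices. So a pair $(f,e)$ has value at most $\omega$ by \eqref{eq:probe}, and a silent pair has value at most $1$.
\end{proof}

With momentum a step need not be nonexpansive, so small errors could grow exponentially. The heavy cells prevent this by making nearby moves almost orthogonal.

\begin{lemma}\label{lem:stable}
Let $K$ be sufficiently large and $k\le\min\{K,k_*\}$. If a $\lambda$-run of length $K$ selects $(e_q,e_q)$ at every step $q<k$, then $\bF{X^{(k)}-\bar Z_k}=O(1/K)$.
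\end{lemma}

\begin{proof}
Put $V_q=\tilde a_{e_q}\tilde b_{e_q}^T=U_{e_q}+O(K^{-3})$. These matrices all have the squared norm $\tilde\nu=(\nu+4^{-L})(1+4^{-L})$. Write $\eta G^{(q)}=(1+z_q)V_q$ for $q<k$. Lemma \ref{lem:unroll} and \eqref{eq:Zbar} give
\begin{equation}\label{eq:dev}
X^{(q)}=\bar Z_q+\sum_{l=1}^q(1-\kappa_l)z_{q-l}V_{q-l}+O(K^{-2})\qquad(q\le k).
\end{equation}
Let $\Gamma_{q,q'}=\langle V_q,V_{q'}\rangle_F/\tilde\nu$. We have $1+z_q=\eta(\gamma_{e_q}-\langle V_q,X^{(q)}\rangle_F)/\tilde\nu$, and the proof of Lemma \ref{lem:loss}(a) gives $\gamma_{e_q}-\langle V_q,\bar Z_q\rangle_F=\nu/\eta+O(K^{-3})$. Therefore
\begin{equation}\label{eq:z}
z_q+\eta\sum_{l=1}^q(1-\kappa_l)\Gamma_{q,q-l}\,z_{q-l}=\varphi_q,\qquad\varphi_q=O(K^{-2}).
\end{equation}

The matrix $\Gamma$ is positive semidefinite with unit diagonal, so $2\sum_{q>q'}\Gamma_{q,q'}z_qz_{q'}\ge-\norm z^2$. For $1\le l\le L$, the moves $e_q$ and $e_{q-l}$ start from different token cells and have different heavy cells. Hence $\langle V_q,V_{q-l}\rangle_F=\langle U_{e_q},U_{e_{q-l}}\rangle_F$ has modulus at most $3$. By \eqref{eq:H}, for large $K$,
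\[
\sum_{l\ge1}\kappa_l\max_q|\Gamma_{q,q-l}|\le\frac{3\beta}{(1-\beta)\nu}+\frac{K^{-3}}{1-\beta}\le\frac{2-\eta}{4\eta}.
\]
Multiplying \eqref{eq:z} by $2z_q$ and summing over $q<k$, we obtain
\[
2\norm{\varphi}\norm z\ge\Big(2-\eta-\frac{2-\eta}{2}\Big)\norm z^2.
\]
Thus $\norm z_1\le\sqrt K\norm z\le4K\norm\varphi_\infty/(2-\eta)=O(1/K)$, and \eqref{eq:dev} completes the proof.
\end{proof}

\begin{theorem}\label{thm:sim}
Assume \eqref{eq:range} and \eqref{eq:tau}, and let $K\ge s$ exceed a sufficiently large constant. The consistent equation of Section \ref{sec:construct} has $n=O(s\log K)$, $m=\Theta(n+|\mathcal F|)$ and $p=\Theta(n+|\mathcal G|)$. It can be computed in time polynomial in $s$, $\log K$ and the bit length of the probe lists. Consider any $\lambda$-run of length $K$ on it, and let $k'$ be the first step that selects a probe pair, with $k'=\infty$ if there is none.
\begin{itemize}
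\item[(i)] $\RRN_k>\tau$ for all $k\le\min\{K,k_*,k'\}$.
\item[(ii)] If $k_*<K$ and all probe pairs are silent, then $k'>k_*$ and $\RRN_{k_*+1}<\tau$.
\item[(iii)] If $k_*<K$ and some probe pair is loud, then $k'<k_*$ and the pair selected at step $k'$ is not silent.
\end{itemize}
\end{theorem}

\begin{proof}
The bounds on size and time follow from the construction.

Suppose that $k<\min\{K,k_*\}$ and that all steps $q<k$ have selected $(e_q,e_q)$. By Lemma \ref{lem:stable}, the estimates of Lemma \ref{lem:loss} hold at $X^{(k)}$ with error $O(1/K)$. In particular,
\[
\lambda T(X^{(k)})\ge\lambda(1-\chi)\big(\theta r^2+(1-\theta)\mu^2\big)-O(1/K).
\]
By \eqref{eq:chi}, this exceeds $\mu^2$ by a positive constant. Hence step $k$ selects either $(e_k,e_k)$ or a probe pair that is not silent. By induction, every step $k<\min\{K,k_*,k'\}$ selects $(e_k,e_k)$.

(i) The initial data matrix is zero, so all probe pairs have zero loss at $k=0$. Thus
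\[
(1-\chi)\mu^2\le\overline W(X^{(0)})\le\mu^2+\chi r^2+O(1/K).
\]
For the stated $k$ we have $\overline W(X^{(k)})\ge(1-\chi)\mu^2-O(1/K)$. Now use $\RRN_k^2=\overline W(X^{(k)})/\overline W(X^{(0)})$ and \eqref{eq:chi}.

(ii) The run follows the program up to time $k_*$, when no move is enabled. At that time
\[
\lambda T(X^{(k_*)})\ge\lambda(1-\chi)\mu^2-O(1/K),
\]
which exceeds $\varrho^2r^2$ by a positive constant. So a ballast pair is selected. No earlier $G^{(q)}$ has a nonzero entry in the ballast cell. By Lemma \ref{lem:unroll}, the ballast pairs therefore have loss $(1-\alpha_1)^2\mu^2+O(1/K)$ at $X^{(k_*+1)}$. The same lemma gives
\[
\bF{X^{(k_*+1)}-X^{(k_*)}}\le\eta\sum_{l=0}^{k_*}\pi_l\bF{G^{(k_*-l)}}+O(K^{-2})\le\eta r+O(1/K).
\]
All other losses at $X^{(k_*+1)}$ are thus at most $9r^2$, and \eqref{eq:chi} gives the claim.

(iii) Let $D$ be a data matrix that makes a pair loud. Let $k<k_*$ be the time when the token is in the last cell $w_L$ of the wire that follows an instruction producing $D$. The states $Z_{k-L},\dots,Z_k$ all have the data matrix $D$, so the data block of $\bar Z_k$ is within $\sqrt s\,\kappa_{L+1}\le K^{-2}$ of $D$. If $k'\ge k$, it follows that
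\[
\lambda T(X^{(k)})\ge\lambda\theta\Lambda^2-O(1/K).
\]
This exceeds $r^2$ by a positive constant, so $(e_k,e_k)$ cannot be selected. Hence $k'\le k$. The dichotomy in the second paragraph shows that the pair selected at step $k'$ is not silent.
\end{proof}

\begin{remark}
For ME-RGRK with $\theta=1/2$, one may take $H=4$. Then $\nu=67$ and $\varrho=66/67$, and $\mu=8.1$, $\lambda=0.992$ and $\Lambda=12$ are admissible.
\end{remark}

\section{Complexity analysis}\label{sec:lower}

We use the randomized form of SETH \cite{IP}. It asserts that for every $\varepsilon>0$ there is a $q$ such that no bounded-error randomized algorithm decides the satisfiability of $q$-CNF formulas with $N$ variables in time $O(2^{(1-\varepsilon)N})$. We also need the sparsification lemma.

\begin{lemma}[\cite{IPZ}]\label{lem:sparse}
For every $q$ and $\delta>0$, a $q$-CNF formula with $N$ variables can be written, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ $q$-CNF formulas in the same variables, each with $O_{q,\delta}(N)$ clauses.
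\end{lemma}

Inputs are rational, and $\ell$ denotes the largest bit length of $K$ and of the entries of $A$, $B$ and $C$.

\begin{theorem}\label{thm:main}
Fix PmRGRK or NmRGRK and rational parameters satisfying \eqref{eq:range}. There is a constant $\lambda<1$ with the following property. If randomized SETH holds, then for no $\varepsilon>0$ and $c\ge1$ is there a randomized algorithm that, given a consistent equation \eqref{eq:AXB} and $K$, outputs a $\lambda$-run of length $K$ with probability at least $2/3$ in time
\begin{equation}\label{eq:time}
O\Big(\ell^c\big((mp)^c+K\,n^c\,(mp)^{1-\varepsilon}\big)\Big).
\end{equation}
This remains true for inputs with $m=p$, $n\le\exp((\log m)^{2/3})$, $K\le m^{O(c)}$ and $\ell=O(c\log m)$, in which all $\norm{a_i}$ and $\norm{b_j}$ lie in $[1,2]$.
\end{theorem}

\begin{proof}
Take $\lambda$ and $\Lambda$ from Section \ref{sec:construct}, with any $\tau$ satisfying \eqref{eq:tau}. Suppose that the algorithm exists, where we may assume that $\varepsilon\le1$ and that $c$ is an integer. Let $\rho\in(0,1/4]$ be a constant to be fixed below.

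Consider a CNF formula with $N$ variables and $M=O(N)$ clauses, with $N$ large. By repeating clauses we may assume $M\ge N$. Split an assignment into $(x,y,w)$, where $x$ and $y$ have $\lfloor\rho N\rfloor$ bits each and $w$ has the remaining $N'$ bits.

{\it A polynomial test.} For a set $S$ of clauses, let $\phi_S(x)$ be $1$ if $x$ satisfies no clause of $S$, and $0$ otherwise. Define $\phi_S(y)$ and $\phi_S(w)$ likewise. The number $V=V(x,y,w)$ of violated clauses satisfies
\[
\binom Vu=\sum_{|S|=u}\phi_S(x)\phi_S(y)\phi_S(w).
\]
Let $h=\lceil\sqrt{4\Lambda M}\rceil\le M$, let $\mathcal T_h$ be the Chebyshev polynomial of degree $h$, and put
\[
P(z)=M^h\,\mathcal T_h\Big(\frac{M+1-z}{M}\Big).
\]
This polynomial has integer coefficients. Since $|\mathcal T_h|\le1$ on $[0,1]$ and $\mathcal T_h(1+1/M)\ge1+h^2/M$,
\begin{equation}\label{eq:cheb}
|P(z)|\le\frac{P(0)}{4\Lambda}\qquad(1\le z\le M).
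\end{equation}
Newton's formula gives $P(z)=\sum_{u\le h}P_u\binom zu$, where the forward differences $P_u$ are integers with $P_0=P(0)$ and $|P_u|\le2^hP(0)$. Let $\mathcal S$ be the family of all sets of at most $h$ clauses. Then
\begin{equation}\label{eq:expand}
P(V)=\sum_{S\in\mathcal S}P_{|S|}\,\phi_S(x)\phi_S(y)\phi_S(w).
\end{equation}
Put $F=(\sum_{S\in\mathcal S}P_{|S|}^2)^{1/2}$ and $Q=\lceil\Lambda^2F^2|\mathcal S|/P(0)^2\rceil\ge4$. Both $|\mathcal S|$ and $Q$ are $2^{O(\sqrt N\log N)}$, and
\begin{equation}\label{eq:Q}
\Lambda\le\frac{\sqrt Q\,P(0)}{F\sqrt{|\mathcal S|}}\le2\Lambda.
\end{equation}

{\it The program.} There is a data column $(u,S,\iota)$ for each $u\in[Q]$, $S\in\mathcal S$ and $\iota\in\{0,1\}$, and it contains $Q$ bits. One more column contains a binary counter for $w$. The columns with a given $u$ form the $u$th {\it block}.

The program runs through all $w$ and then halts. For each $w$ it treats the blocks one after another. In block $u$ it evaluates $\phi_S(w)$ for each $S$ and assigns this value to all bits of the column $(u,S,1)$. We then say that the block {\it holds} $w$. The bits with $\iota=0$ are never changed. At any time, every block except at most one is zero or holds some $w$. With the loop body written out in full, the size is $s=2^{O(\sqrt N\log N)}$, and at most $2^{N'}s$ instructions are executed.

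{\it The probes.} For each $x$, let $f_x$ have the entry $P_{|S|}$ at every bit of the columns $(u,S,\phi_S(x))$, and zeros elsewhere. For each $y$, let $g_y$ have the entry $1$ at the columns $(u,S,\phi_S(y))$, and zeros elsewhere. Then
\[
\norm{f_x}=QF,\qquad\norm{g_y}=\sqrt{Q|\mathcal S|}.
\]
Each entry of $D^Tf_x$ has modulus at most $QF$, so \eqref{eq:probe} holds.

By \eqref{eq:expand}, a block that holds $w$ contributes $Q\,P(V(x,y,w))$ to $f_x^TDg_y$. An arbitrary block contributes at most $QF\sqrt{|\mathcal S|}$ in modulus. If $(x,y)$ does not extend to a satisfying assignment, then \eqref{eq:cheb} and \eqref{eq:Q} give
\[
\frac{|f_x^TDg_y|}{\norm{f_x}\norm{g_y}}\le\frac{2\Lambda}{4\Lambda}+\frac1{\sqrt Q}\le1
\]
for every reached $D$, so $(f_x,g_y)$ is silent. If $(x,y,w)$ is satisfying, then the quotient is at least $\Lambda$ when all blocks hold $w$, so $(f_x,g_y)$ is loud.

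{\it The reduction.} Take $K=2^{N'}sN^2$. Then $L=O(N)$, and so $k_*<K$. Theorem \ref{thm:sim} yields an equation with $m=p=\Theta(2^{\rho N})$, $n=2^{O(\sqrt N\log N)}$ and $\ell=O(N)$. It is built in time $O(m^{c_0})$ for an absolute integer constant $c_0$. Fix $\rho=1/(4\max\{c,c_0\})$. The equation then satisfies all the restrictions in the theorem.

Run the supposed algorithm. If its output contains a probe pair, take the first one, $(f_x,g_y)$, and test all $w$ for a satisfying assignment $(x,y,w)$. Accept if one is found. An unsatisfiable formula is never accepted. By Theorem \ref{thm:sim}(iii), a satisfiable one is accepted with probability at least $2/3$. The total time is
\[
2^{N/2+o(N)}+2^{(1-2\rho)N+2\rho(1-\varepsilon)N+o(N)}=2^{(1-2\rho\varepsilon)N+o(N)}.
\]
Lemma \ref{lem:sparse} with $\delta=\rho\varepsilon$ now decides $q$-CNF satisfiability in time $2^{(1-\rho\varepsilon)N+o(N)}$ for every fixed $q$. Since $\rho\varepsilon$ does not depend on $q$, this contradicts SETH.
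\end{proof}

\begin{remark}
The bound is not caused by the growth of numbers. The proof needs the output to be valid only up to step $\min\{k',k_*\}$. Up to that step $\bF{X^{(k)}}=m^{o(1)}$. One can therefore round the iterates to $O(c\log m)$ bits, recompute the residual and select a largest loss, in $mp\cdot m^{o(1)}$ bit operations per step. So the exponent of $mp$ in Theorem \ref{thm:main} is attained on the part of the run that the proof uses.
\end{remark}

\begin{remark}
The bound also holds when the cost is averaged over a complete solve. Suppose that an algorithm outputs an exact execution up to the first index ${\rm IT}$ with $\RRN_{\rm IT}\le\tau$, where $\tau$ satisfies \eqref{eq:tau}, in time \eqref{eq:time} with ${\rm IT}$ in place of $K$. On the equation above, abort it after the time allowed for $K$ steps. If the formula is unsatisfiable, Theorem \ref{thm:sim}(ii) shows that it finishes without a probe pair. Otherwise, by (i) and (iii), it is aborted or outputs a probe pair. A majority vote over $O(N)$ repetitions gives the same contradiction.
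\end{remark}

The constant $\lambda$ in Theorem \ref{thm:main} is close to one, and the proof uses the mean term in $T(X)$. For ME-RGRK, a much weaker requirement is already hard.

\begin{theorem}\label{thm:weak}
Let $\alpha=1$, $\beta=0$ and $\theta=1$. Then Theorem \ref{thm:main} holds for every $\lambda\in(4/9,1]$. That is, under randomized SETH, no selection rule that guarantees
\[
W_{i_k,j_k}(X^{(k)})\ge\lambda\max_{i,j}W_{i,j}(X^{(k)})
\]
can be implemented in time \eqref{eq:time}.
\end{theorem}

\begin{proof}
Repeat the construction without heavy cells and with $\mu=0$ and $J=1$. Thus $H=0$, $\nu=3$, $r=\sqrt3$, a move is a pair $(v,\xi)$, and $\bar Z_k=Z_k$ has entries in $\{0,1\}$. Lemma \ref{lem:stable} remains valid, because $\kappa_l=0$ for $l\ge1$. We show that Lemma \ref{lem:loss}(c) holds with the bound $2/\sqrt3=2r/3$.

For a move that is not enabled, $1\le\delta\le3$, which gives the bound for $(e,e)$. Consider $(e,e')$ with $e\ne e'$. If $a_e$ and $b_{e'}$ are both coordinate vectors, the value is at most $1$. If exactly one has three nonzero entries, these entries include both signs, so $|a_e^TZ_kb_{e'}|\le2$ and the value is at most $2/\sqrt3$.

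If both have three nonzero entries, they determine a $3\times3$ submatrix of $Z_k$. One of its rows, that of the bit of $e$, contains only one used cell. The same is true of the column of the dummy bit of $e'$. The other two rows and two columns all contain token cells, and by the layout no bit cell has token cells in both its row and its column. So the submatrix has at most three ones, and the value is at most $1$.

A vector $b_e$ has at most one nonzero entry in the data columns, so $(f,e)$ has value at most $1$ by \eqref{eq:probe}. The part of $Z_k^Ta_e$ in the data columns has norm at most $1$ if $a_e$ is a coordinate vector. Otherwise only the token and one bit contribute, so this norm is at most $2$. Hence $(e,g)$ has value at most $2/\sqrt3$. Silent pairs have value at most $1$, and pairs with a ballast factor have value zero.

Since $\lambda r^2>4/3$, each step before $k_*$ that has so far followed the program selects $(e_k,e_k)$ or a probe pair that is not silent. With $\Lambda=3$ we have $\lambda\Lambda^2>r^2$. Theorem \ref{thm:sim}(iii) follows as before, and it is the only one of (i)--(iii) that the proof of Theorem \ref{thm:main} uses.
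\end{proof}

We finally turn from the cost of an iteration to the number of iterations. For an exact execution from $X^{(0)}=0$, let ${\rm IT}$ be the first $k$ with $\RRN_k\le\tau$, or $\infty$ if there is none.

\begin{theorem}\label{thm:pspace}
Fix PmRGRK or NmRGRK, rational parameters satisfying \eqref{eq:range}, a tolerance satisfying \eqref{eq:tau}, and an integer $c\ge1$. Given a consistent rational equation \eqref{eq:AXB} and an integer $K_1$ in binary, it is PSPACE-hard to distinguish the case that ${\rm IT}\le K_1$ for every execution from the case that ${\rm IT}>K_1^c$ for every execution.
\end{theorem}

\begin{proof}
Given a polynomial-space Turing machine and its input, write a program of polynomial size $s$ that sets up the initial configuration and iterates the transition circuit. Let it halt on acceptance and loop forever on rejection. If it halts, it executes at most $s2^s$ instructions, since no configuration repeats.

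Apply Theorem \ref{thm:sim} without probes, with $K_1=4^s$ and $K=K_1^c$. The construction takes polynomial time, and $L=O(cs)$. If the program halts, part (ii) gives ${\rm IT}\le(s2^s+1)(L+2)\le K_1$ for large $s$. Otherwise part (i) gives ${\rm IT}>K$.
\end{proof}

\begin{remark}
Unless ${\rm P}={\rm PSPACE}$, no estimate computable from $A$, $B$ and $C$ in polynomial time lies between ${\rm IT}$ and ${\rm IT}^c$ on all equations. This limits every refinement of a priori bounds such as those in \cite{WLZ,WZT}. For ME-RGRK, it applies to the tolerance $10^{-5}$ used in \cite{WZT}.
\end{remark}

\section{Conclusions}\label{sec:concl}

For rational parameters in the range \eqref{eq:range}, the ME-RGRK, PmRGRK and NmRGRK methods can be forced to execute an arbitrary program on a consistent matrix equation. Under randomized SETH, the $O(mp)$ cost per iteration of their direct implementation therefore cannot be reduced by any power of $mp$ in the worst case. At $\theta=0$, in contrast, the flop count per iteration depends only logarithmically on $mp$. We close with two comments on the scope of these results.

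(1) The lower bounds concern the selection rule. The equation itself can be solved by a direct method in $O(mpn)$ flops. Our hard equations have nearly dependent rows and runs that are long compared with $n$, so cheaper implementations for well-conditioned or sparse coefficient matrices are not excluded.

(2) Theorem \ref{thm:weak} leaves open the cost of securing a fixed fraction $\lambda\le4/9$ of the largest loss when the mean term is dropped from the threshold. We also do not treat $\alpha\ge2(1-\beta)$, where the stability argument of Lemma \ref{lem:stable} fails.

\end{document}
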